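# When Yuan's lemma holds for arbitrarily many forms: a dichotomy with applications to multicomponent BEC

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan's lemma holds for any number of essentially nonpositive quadratic forms. We determine how far this hypothesis can be relaxed when each variable is a vector or a matrix. We consider all classes of real or Hermitian block quadratic forms that contain the scalar essentially nonpositive forms and are closed under nonnegative combinations and under relabelling, inserting and deleting variables. Such a class satisfies Yuan's lemma for all finite subfamilies if and only if its members are essentially nonpositive with respect to one convex cone, on an invariant real subspace that carries their least eigenvalues. The same condition is equivalent to tightness of the semidefinite relaxation for all the associated discrete Bose–Einstein condensate (BEC) problems. When it fails, these problems are NP-hard. As an application, we treat discrete spinor condensates with repulsive density and antiferromagnetic spin–spin interactions in a coplanar magnetic field. For every integer spin the relaxation is tight, and on a connected grid the ground state is unique up to phase unless the field is collinear.

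**Key words:** Yuan's lemma, essentially nonpositive, invariant cone, semidefinite relaxation, Bose–Einstein condensate, NP-hardness

## 1 Introduction

Yuan's lemma [23] says that two quadratic forms without a common negative vector have a positive semidefinite convex combination. For three forms this is false, and in general one negative eigenvalue must be allowed [3]. To keep the full conclusion for many forms, one has to restrict the forms.

The best known restriction is a sign condition. The lemma holds for any number of matrices with nonpositive off-diagonal entries [10, 16]. Hu, Li and Qi [9] carried this over to symmetric tensors of even order, and Guo, Guo and Li [7] recently placed such polynomials in the wider setting of Jensen-type classes. Sign conditions also make semidefinite relaxations of quadratic programs exact [12, 14, 20]. Yang, Zhou and Yang [22] proved the lemma for essentially nonpositive 4th-order tensors viewed as quadratic forms on the positive semidefinite cone. They also showed that the relaxation of the discretized one-component BEC problem is tight.

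These conditions are sufficient, but they depend on coordinates, and they break down when the unknown at each grid point is a vector. For a condensate with spin in a magnetic field of varying direction, no single change of basis makes all the Zeeman terms essentially nonpositive. The usual uniqueness proofs rely on convexity in the component densities. They treat components coupled through their densities [1] and certain cases of a uniform field [15]; see also the survey [2].

This paper finds the condition that is both necessary and sufficient. We consider any class of block quadratic forms that extends the essentially nonpositive matrices and has the closure properties of Definition 2.2. The main results are as follows.

- Yuan's lemma holds throughout the class exactly when the class is *conic*. This means that it is essentially nonpositive with respect to some cone, on an invariant real subspace that carries the least eigenvalues (Theorem 3.2). The cone need not be polyhedral or self-dual.
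- For a conic class, the semidefinite relaxation of the BEC problem is always tight. For every other class it sometimes has a gap, and the problem is NP-hard (Theorem 4.1).
- For an irreducible linear space of on-site couplings, the two cases are distinguished by a test in linear algebra (Theorem 3.3). For coplanar magnetic fields, integer spins are conic and half-integer spins are not. This leads to a uniqueness theorem for integer spin (Theorem 4.2).

Several ideas come from earlier work. Sufficiency rests on the cross-positive matrices of Schneider and Vidyasagar [19], and on the principle that unique minimizers force a minimax equality; see [17]. Faris [5] used invariant cones to prove uniqueness of ground states. The test in Theorem 3.3 is Vinberg's criterion for an invariant cone [21]. Simulating interactions with auxiliary variables is the method of the dichotomy theorems [4, 18], and the partition problem was used in [8] for the BEC problem with an arbitrary matrix. The main new step is Lemma 3.6, which shows that a class that is not conic can simulate a positive off-diagonal entry exactly.

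Section 2 gives the definitions. Section 3 proves the characterization, and Section 4 applies it to the BEC problem. Section 5 contains examples and Section 6 some final remarks.

## 2 Preliminaries on Block Quadratic Forms and Notations

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $H=\mathbb F^N$ with $\langle x,y\rangle=x^*y$. A self-adjoint operator $A$ on $H^n$ is an $n\times n$ array of $N\times N$ blocks $A_{ij}$. We call the indices $1,\dots,n$ *sites*, and write
$$A[x]=x^*Ax,\qquad \langle A,X\rangle=\operatorname{tr}(AX).$$
If $H$ is the space $S^\nu$ of real symmetric matrices, the self-adjoint operators on $H$ are the partial-symmetric 4th-order tensors of [22].

The eigenspace of the least eigenvalue $\lambda_{\min}(A)$ is the *ground space*, and the orthogonal projector onto it is the *ground projector*. We put $\Delta=\{\lambda\in\mathbb R_+^{p+1}:\sum_{l=0}^p\lambda_l=1\}$.

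A cone $K$ in a real Euclidean space is *proper* if it is closed, convex and pointed and has nonempty interior. Its dual cone in that space is $K^*$.

**Definition 2.1** (cf. [6, 19]). *A linear map $A$ is a Z-transformation on a proper cone $K$ if*
$$u\in K,\quad v\in K^*,\quad \langle v,u\rangle=0\quad\Longrightarrow\quad\langle v,Au\rangle\le 0 .$$

For the nonnegative orthant this says that the off-diagonal entries are nonpositive. A real symmetric matrix with that property is called essentially nonpositive, or a *Z-matrix*.

**Definition 2.2.** *A class is a sequence $\mathcal C=(\mathcal C_n)_{n\ge1}$, where $\mathcal C_n$ is a convex cone of self-adjoint operators on $H^n$, such that:*

*(C1) $B\otimes I_N\in\mathcal C_n$ for every Z-matrix $B\in S^n$;*

*(C2) permuting the sites, inserting a site with zero blocks, or deleting a site turns members of $\mathcal C$ into members of $\mathcal C$.*

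By (C1), any real multiple of $\|x_i\|^2$ may be added to a member. Every set of block forms generates a class. A *copy* of a form is obtained from it by inserting and permuting sites.

A *cone pair* $(E,K)$ consists of a real subspace $E\subseteq H$ on which the inner product is real-valued, and a proper cone $K$ in $E$. We write $\mathbb FE$ for the span of $E$ over $\mathbb F$. An orthonormal basis of $E$ is also an orthonormal basis of $\mathbb FE$.

**Definition 2.3.** *A class is conic if there is a cone pair $(E,K)$ with $E\ne\{0\}$ such that, for all $n$ and all $A\in\mathcal C_n$:*

*(K1) $A$ maps $E^n$ into itself and is a Z-transformation on $K^n$;*

*(K2) $\lambda_{\min}(A)=\lambda_{\min}(A|_{E^n})$.*

Call a class *irreducible* if only $\{0\}$ and $H$ are invariant under all blocks of all its members. In that case (K1) forces $\mathbb FE=H$, and (K2) is automatic. So an irreducible class is conic exactly when, in some orthonormal basis of $H$, all its members are real and are Z-transformations on the powers of one proper cone in $\mathbb R^N$.

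**Definition 2.4.** *Let $A$ act on $H^k\times H^{n-k}$, and suppose that $k=n$ or that the principal part of $A$ on the last $n-k$ sites is positive definite. The Schur complement of $A$ is the quadratic form*
$$\hat A[x]=\min_y A[(x,y)],\qquad x\in H^k .$$
*We denote by $\mathcal G_k$ the set of all Schur complements on $H^k$ of members of $\mathcal C$.*

The minimizing $y$ is a linear function of $x$.

## 3 A Characterization of Yuan's Lemma

We start from the classical statement and one known result on cones.

**Lemma 3.1** (Yuan [23]). *For $A_0,A_1\in S^n$, either some $x$ satisfies $A_0[x]<0$ and $A_1[x]<0$, or some convex combination of $A_0$ and $A_1$ is positive semidefinite.*

**Lemma 3.2** ([19]). *A linear map $A$ is a Z-transformation on a proper cone $K$ if and only if $e^{-tA}K\subseteq K$ for all $t\ge0$.*

**Lemma 3.3.** *Let $A$ be a symmetric Z-transformation on a proper cone $K$. Then its ground space contains a nonzero point of $K$. If the ground space has dimension at least two, it contains a nonzero boundary point of $K$.*

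*Proof.* The ground projector is $\Pi=\lim_{t\to\infty}e^{-t(A-\lambda_{\min}(A)I)}$, so $\Pi K\subseteq K$ by Lemma 3.2. Since $K$ spans the space, $\Pi K\neq\{0\}$. Hence the unit sphere of the ground space meets $K$. It also meets the complement of $K$, because $K$ is pointed. In dimension at least two this sphere is connected, so it meets $\partial K$. □

This gives Yuan's lemma over an arbitrary proper cone.

**Theorem 3.1.** *Let $A_0,\dots,A_p$ be symmetric Z-transformations on a proper cone $K$. Then*
$$\min_{x\in K,\ \|x\|=1}\ \max_l A_l[x]=\max_{\lambda\in\Delta}\lambda_{\min}\Big(\sum_l\lambda_lA_l\Big).\tag{3.1}$$
*Moreover, for every real $X\succeq0$ there is an $x\in K$ such that $A[x]\le\langle A,X\rangle$ for all symmetric Z-transformations $A$ on $K$.*

*Proof.* Put $A(\lambda)=\sum_l\lambda_lA_l$, and let $\mu$ be the right side of (3.1). The left side is clearly at least $\mu$.

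There is a unit vector $w\in\operatorname{int}K\cap\operatorname{int}K^*$. Otherwise separation would give $z\ne0$ with $z\in K^*$ and $-z\in K$, whence $-\|z\|^2\ge0$.

Fix $\epsilon>0$ and put $M(\lambda)=A(\lambda)-\epsilon ww^T$. This is a Z-transformation for each $\lambda\in\Delta$. Suppose that it had an eigenvector $u\in\partial K$. Choose $v\in K^*\setminus\{0\}$ orthogonal to $u$. Then
$$0=\langle v,M(\lambda)u\rangle\le-\epsilon\langle v,w\rangle\langle w,u\rangle<0,$$
which is impossible. By Lemma 3.3, the least eigenvalue of $M(\lambda)$ is therefore simple and has an eigenvector in $K$. In particular, this eigenvalue is differentiable in $\lambda$.

Let $\lambda^*$ maximize it over $\Delta$, with unit eigenvector $x\in K$. The derivative at $\lambda^*$ towards the $l$th vertex is $A_l[x]-A(\lambda^*)[x]$, and it is nonpositive. Hence
$$A_l[x]\le A(\lambda^*)[x]\le\lambda_{\min}(M(\lambda^*))+\epsilon\le\mu+\epsilon\qquad(l=0,\dots,p).$$
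Letting $\epsilon\to0$ proves (3.1).

For the last statement we may assume $\operatorname{tr}X=1$. Apply (3.1) to finitely many forms $A_l-\langle A_l,X\rangle I$. Each convex combination of them has inner product zero with $X$, so the right side of (3.1) is nonpositive. Thus the compact sets $\{x\in K:\|x\|=1,\ A[x]\le\langle A,X\rangle\}$ have the finite intersection property, and so have a common point. □

For the converse we must construct a cone from the class. We use the couplings that can be produced between two sites:
$$\mathcal T_0=\left\{T:\ \begin{pmatrix}U&-T\\-T^*&W\end{pmatrix}\in\mathcal G_2\ \text{ for some }U,W\right\}.$$
Let $\mathcal T$ be the closure of $\mathcal T_0$, let $\mathfrak A$ be its real span, and let $\mathcal J=\mathcal T\cap(-\mathcal T)$.

**Lemma 3.4.** *For every class $\mathcal C$ the following statements hold.*

*(a) $(\mathcal G_k)$ is a class. It contains $\mathcal C$ and the Schur complements of its own members.*

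*(b) $\mathcal T_0$ and $\mathcal T$ are convex cones containing $I$, and $\mathcal T$ is closed under adjoints and products. Hence $\mathfrak A$ is a real algebra closed under adjoints.*

*(c) If $A\in\mathcal G_n$ and $i\ne j$, then $-A_{ij}\in\mathcal T$. If $R\in\mathcal G_1$, then $\mathcal T$ contains the ground projector of $R$, and it contains $(R+cI)^{-1}$ whenever $R+cI\succ0$. All blocks of members of $\mathcal G_n$ lie in $\mathfrak A$.*

*(d) $\mathcal J$ is a two-sided ideal of $\mathfrak A$. It contains an orthogonal projector $\Theta$, possibly zero, that commutes with $\mathfrak A$ and satisfies $\Theta T=T$ for all $T\in\mathcal J$.*

*Proof.* (a) To add two Schur complements, realize them with disjoint sets of eliminated sites. The operations (C2) on the retained sites commute with elimination. Eliminating in two stages is the same as eliminating once, and the joint eliminated part is positive definite by the Schur complement criterion.

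(b) By (a) and (C1), $\mathcal T_0$ is a convex cone containing $I$. Exchanging the two sites gives adjoints. Given $T_1,T_2\in\mathcal T_0$, place the corresponding forms on the sites $(1,3)$ and $(3,2)$, and add $c\|x_3\|^2$ with $c$ large. The block at site 3 is $D+cI$, with $D$ independent of $c$. Eliminating site 3 shows that
$$T_1(D+cI)^{-1}T_2\in\mathcal T_0.\tag{3.2}$$
Multiplying by $c$ and letting $c\to\infty$ gives $T_1T_2\in\mathcal T$. By continuity, $\mathcal T$ is closed under products.

(c) The first assertion follows by deleting all other sites. The construction of (3.2), with $T_1=T_2=I$ and with $R+cI$ at site 3, gives $(R+cI)^{-1}\in\mathcal T_0$. The ground projector is the limit of $\delta(R-\lambda_{\min}(R)I+\delta I)^{-1}$ as $\delta\downarrow0$. Finally, $R$ is a real polynomial in $(R+cI)^{-1}$, so $R\in\mathfrak A$.

(d) By (b), $\mathcal J$ is a real subspace closed under adjoints and under multiplication by $\mathcal T$ on either side. So it is an ideal. Let $T_1,\dots,T_r$ be a basis of $\mathcal J$, and let $\Theta$ be the orthogonal projector onto the range of $G=\sum_jT_jT_j^*$. Then $\Theta$ is a real polynomial in $G$ without constant term, so $\Theta\in\mathcal J$.

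The range of $G$ contains the range of each $T_j$. Hence $\Theta T=T$ for $T\in\mathcal J$, and $T\Theta=T$ by taking adjoints. For $S\in\mathfrak A$, both $S\Theta$ and $\Theta S$ lie in $\mathcal J$. Therefore $S\Theta=\Theta S\Theta=\Theta S$. □

The next lemma produces cones.

**Lemma 3.5.** *Let $\Pi\in\mathcal T$ be a nonzero orthogonal projector with $\Theta\Pi=0$. Then its range contains a unit vector $v$ such that $E=\mathfrak Av$ and $K=\overline{\mathcal Tv}$ form a cone pair with $\mathcal TK\subseteq K$.*

*Proof.* Among the nonzero orthogonal projectors in $\mathcal T$ whose range lies in the range of $\Pi$, choose $P$ of least rank. Since $\Theta P=0$, we have $P\notin\mathcal J$, and so $-P\notin\mathcal T$.

Let $S\in P\mathcal TP$ be self-adjoint. For large $c$, the normalized powers of $S+cP$ converge to the projector onto the top eigenspace of $S$ within the range of $P$. This projector lies in $\mathcal T$, so it equals $P$ by minimality. Thus $S$ is a multiple of $P$. The multiple is nonnegative because $-P\notin\mathcal T$.

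Now let $Y\in P\mathcal TP$ be arbitrary. By the preceding paragraph,
$$Y^*Y=b^2P,\qquad Y^k+(Y^*)^k=a_kP\quad(k\ge1),$$
with $b\ge0$ and $a_k\ge0$. On the range of $P$, the operator $Y$ is $b$ times an isometry, so it is normal. Each of its complex eigenvalues $z$ there satisfies $|z|=b$ and $2\operatorname{Re}z^k=a_k\ge0$ for all $k$. This forces $z=b$. Hence $Y=bP$.

Take a unit vector $v$ in the range of $P$. For $T,T'\in\mathcal T$, the number
$$\langle Tv,T'v\rangle=\langle v,PT^*T'Pv\rangle$$
is real and nonnegative. So the inner product is real on $E$, and $K$ is pointed. Clearly $K$ is a closed convex cone that spans $E$ and is preserved by $\mathcal T$. □

We now come to the main step.

**Lemma 3.6.** *If $\mathcal C$ is not conic, there are $S\in\mathcal G_2$ and a nonzero subspace $L\subseteq H$ such that*
$$S[(x,y)]\ge\|x+y\|^2\quad\text{for all }x,y\in H,\tag{3.3}$$
*with equality if and only if $x,y\in L$.*

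*Proof.* Choose a cone pair $(E,K)$ with $\mathcal TK\subseteq K$ and with $\dim E$ as large as possible. Here we allow $E=\{0\}$. Both $H_0=\mathbb FE$ and $H_0^\perp$ are invariant under $\mathfrak A$.

*Step 1: every $A\in\mathcal C_n$ satisfies (K1).* By Lemma 3.4(c), the blocks of $A$ preserve $E$, and $-A_{ij}K\subseteq K$ for $i\ne j$. Let $u\in K$ and $v\in K^*$ be orthogonal. For small $t>0$ we have $\langle v,(I+tA_{ii})^{-1}u\rangle\ge0$, and differentiating at $t=0$ gives $\langle v,A_{ii}u\rangle\le0$. Orthogonal vectors in $K^n$ and $(K^*)^n$ are orthogonal at each site. Together these facts give (K1).

*Step 2: some $R\in\mathcal G_1$ has its ground space in $H_0^\perp$.* Since $\mathcal C$ is not conic, either $E=\{0\}$ or (K2) fails. In both cases, after adding a multiple of the identity, we obtain $A\in\mathcal C_n$ that is positive definite on $H_0^n$ but is not positive semidefinite on $H^n$. A small further shift makes all its principal block submatrices nonsingular.

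Choose a minimal set of sites on which $A$ is not positive definite, and delete the other sites. By minimality we may eliminate all remaining sites but one. The resulting $R\in\mathcal G_1$ has a negative eigenvalue. All blocks respect the decomposition $H_0\oplus H_0^\perp$, so $R$ does too, and $R$ is positive definite on $H_0$. Its ground space therefore lies in $H_0^\perp$.

*Step 3: the ground space of $R$ lies in $\Theta H$.* Let $\Pi$ be the ground projector of $R$. Since $-\Theta\in\mathcal T$, the orthogonal projector $(I-\Theta)\Pi$ belongs to $\mathcal T$. If it were nonzero, Lemma 3.5 would give a nonzero invariant cone pair $(E',K')$ with $E'\subseteq H_0^\perp$. Then $(E\oplus E',K\oplus K')$ would contradict the maximality of $E$. Hence $\Theta\Pi=\Pi$, and in particular $\Theta\ne0$.

*Step 4: construction of $S$.* A convex set and its closure have the same relative interior, so $\operatorname{ri}\mathcal T\subseteq\mathcal T_0$. Also, $\operatorname{ri}\mathcal T$ is invariant under translation by $\mathcal J$. Take $T_0\in\operatorname{ri}\mathcal T$. Then
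$$T_0-\Theta T_0-\Theta\in\mathcal T_0,$$
and this matrix equals $-I$ on $\Theta H$. Take a corresponding member of $\mathcal G_2$ and average it with the form obtained by exchanging its two sites. This gives
$$\begin{pmatrix}U&-T\\-T&U\end{pmatrix}\in\mathcal G_2,\qquad T=T^*,\qquad T=-I\ \text{ on }\Theta H.$$

For $c>0$, let $\mu_c$ be the least eigenvalue of $U+cR$ on $\Theta H$, and put $D=U+cR-\mu_cI$. Adding $cR+(1-\mu_c)I$ at both sites yields $S\in\mathcal G_2$ with
$$S[(x,y)]-\|x+y\|^2=D[x]+D[y]-2\operatorname{Re}\langle x,(T+I)y\rangle.\tag{3.4}$$
All these matrices commute with $\Theta$, so (3.4) splits into a part on $\Theta H$ and a part on $(I-\Theta)H$.

On $\Theta H$ the last term vanishes, and $D$ is positive semidefinite with a nonzero kernel $L$. On $(I-\Theta)H$, Step 3 shows that the least eigenvalue of $R$ is strictly larger than on $\Theta H$. So the least eigenvalue of $D$ there tends to $+\infty$ with $c$. For large $c$ the second part of (3.4) is positive definite, and the lemma follows. □

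The form $S$ can encode the partition problem. This problem asks whether given positive integers $a_1,\dots,a_q$, $q\ge2$, satisfy $\sum_j\pm a_j=0$ for some choice of signs. It is NP-complete [11].

**Lemma 3.7.** *Suppose that $\mathcal C$ is not conic. Then there are a fixed member $A^\sharp$ of $\mathcal C$ and a fixed integer $C$ with the following property. From $a_1,\dots,a_q$ one can construct in polynomial time integers $k\le n$ and a positive semidefinite $A\in\mathcal C_n$ such that:*

*(a) $A$ is a nonnegative integer combination of copies of $A^\sharp$, plus $B\otimes I$ for an integer Z-matrix $B$;*

*(b) the system $A[x]=0$, $\|x_1\|=\dots=\|x_k\|=1$ is solvable if and only if the partition instance is solvable, and its solutions satisfy $\|x\|^2\le Ck^2$;*

*(c) for the unsolvable instance $(1,1,1)$, there is $X\succeq0$ with $\langle A,X\rangle=0$, $\operatorname{tr}X_{ii}=1$ for $i\le k$, and $\operatorname{tr}X\le Ck^2$.*

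*Proof.* Take $S$ and $L$ from Lemma 3.6, and let $A^\sharp\in\mathcal C$ have Schur complement $S$. Regard $L$ as a real Euclidean space with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$, and let $d$ be its real dimension.

Introduce variables $y_1,\dots,y_{d-1}$ and $z_1,\dots,z_q$ in $H$. For each pair $(u,v)$ of the form $(y_r,y_s)$ with $r<s$, or of the form $(y_r,z_j)$, introduce one more variable $w_{uv}$. Call all these variables $x_1,\dots,x_k$. Define the positive semidefinite integer matrix $Q\in S^k$ by
$$(Q\otimes I)[x]=\Big\|\sum_ja_jz_j\Big\|^2+\sum_{(u,v)}\|5w_{uv}-3u-4v\|^2.\tag{3.5}$$
For unit vectors $u,v$, the vector $(3u+4v)/5$ has unit length exactly when $\operatorname{Re}\langle u,v\rangle=0$. So, at a zero of (3.5) consisting of unit vectors in $L$, the $y_r$ are orthonormal and all the $z_j$ lie on the real line orthogonal to them. Such a zero therefore exists if and only if the partition instance is solvable.

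Let $\gamma=\max\{1,\max_{i\ne j}Q_{ij}\}$. With $e_i$ the coordinate vectors,
$$B=Q-\gamma\sum_{i<j}(e_i+e_j)(e_i+e_j)^T$$
is an integer Z-matrix. Let $A$ be $B\otimes I$ plus, for each $i<j\le k$, $\gamma$ times a copy of $A^\sharp$ attached to the sites $i,j$. Each copy has its own auxiliary sites, on which $B$ is extended by zeros. Then
$$\hat A[x]=(Q\otimes I)[x]+\gamma\sum_{i<j}\big(S[(x_i,x_j)]-\|x_i+x_j\|^2\big).$$
By Lemma 3.6, $A\succeq0$. Moreover, $A$ vanishes exactly when (3.5) vanishes, $x_1,\dots,x_k\in L$, and the auxiliary variables take their minimizing values. In each copy, those values are a fixed linear function of $(x_i,x_j)$. So, for a fixed $C$, every zero of $A$ satisfies
$$\|x\|^2\le Ck\sum_{i\le k}\|x_i\|^2.\tag{3.6}$$
This proves (a) and (b).

For $(1,1,1)$, the relations in (3.5) have a solution $g_1,\dots,g_k$ in unit vectors of $\mathbb R^{d+1}$. Indeed, place $z_1,z_2,z_3$ at mutual angles of $120^\circ$ in the plane orthogonal to orthonormal vectors $y_r$. Fix a unit vector $\xi\in L$. For $s=1,\dots,d+1$, put $x_i^{(s)}=(g_i)_s\,\xi$ for $i\le k$, and give the auxiliary variables their minimizing values. Each $x^{(s)}$ is a zero of $A$. By (3.6), $X=\sum_sx^{(s)}(x^{(s)})^*$ satisfies (c). □

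**Theorem 3.2** (Characterization of Yuan's lemma). *For any class $\mathcal C$, the following statements are equivalent.*

*(i) For all $n,p$ and all $A_0,\dots,A_p\in\mathcal C_n$, either some $x\in H^n$ satisfies $A_l[x]<0$ for every $l$, or $\sum_l\lambda_lA_l\succeq0$ for some $\lambda\in\Delta$.*

*(ii) For every $n$ and every $X\succeq0$ on $H^n$, there is an $x\in H^n$ with $A[x]\le\langle A,X\rangle$ for all $A\in\mathcal C_n$.*

*(iii) $\mathcal C$ is conic.*

*Proof.* (iii)⇒(i). Suppose that no convex combination is positive semidefinite. By (K2), the right side of (3.1) is negative for the restrictions to $E^n$. Theorem 3.1, applied to $K^n$, gives a common negative vector.

(i)⇒(ii). Assume $\operatorname{tr}X=1$. For $\epsilon>0$ and $A_0,\dots,A_p\in\mathcal C_n$, no convex combination of the forms $A_l-(\langle A_l,X\rangle+\epsilon)I$ is positive semidefinite. By (i) they have a common negative unit vector. Compactness of the unit sphere gives (ii).

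(ii)⇒(iii). The forms $\pm\|x_i\|^2$ belong to the class, so the vector in (ii) satisfies $\|x_i\|^2=\operatorname{tr}X_{ii}$. If $\mathcal C$ were not conic, applying (ii) to the matrix of Lemma 3.7(c) would contradict Lemma 3.7(b). □

In applications the class is often given by a real linear space $\mathcal V$ of self-adjoint $N\times N$ matrices, the permitted on-site couplings:
$$\mathcal C_n(\mathcal V)=\{B\otimes I+\operatorname{diag}(V_1,\dots,V_n):\ B\text{ a Z-matrix},\ V_i\in\mathcal V\}.$$
Let $\mathfrak g$ be the real Lie algebra generated by $\mathcal V$. It is closed under adjoints. Let $\mathfrak k$ be its skew-adjoint part.

**Theorem 3.3.** *Suppose that only $\{0\}$ and $H$ are invariant under $\mathcal V$. Then $\mathcal C(\mathcal V)$ has the equivalent properties of Theorem 3.2 if and only if the matrices in $\mathfrak k$ have a common nonzero null vector.*

*Proof.* We adapt the argument of Vinberg [21]. Let $G$ be the connected matrix group with Lie algebra $\mathfrak g$. It is generated by the matrices $e^V$ with $V\in\mathcal V$.

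Suppose that the class is conic. Both $V$ and $-V$ are Z-transformations on $K$, so $G$ preserves $K$ by Lemma 3.2. For $Y\in\mathfrak k$, the isometries $e^{tY}$ fix the centroid $v$ of $\{x\in K:\|x\|\le1\}$. This centroid is nonzero, and $Yv=0$.

Conversely, let $\mathfrak kv=0$ with $v\ne0$. Since $\mathfrak g$ is closed under adjoints, $G$ has a Cartan decomposition (apply [13, Theorem 6.31] to the semisimple part). That is, each $g\in G$ equals $e^Ph$, where $P$ is self-adjoint and $h$ lies in the connected group of $\mathfrak k$. Hence $\langle v,gv\rangle=\langle v,e^Pv\rangle>0$.

As $G$ is closed under adjoints, all inner products within the orbit $Gv$ are positive. The closed convex cone $K$ generated by this orbit and its real span $E$ therefore form a cone pair preserved by $G$. Lemma 3.2 gives (K1), and irreducibility gives (K2). □

## 4 The Multicomponent BEC Problem and Its SDP Relaxation

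For $A\in\mathcal C_n$ and $\beta\in\mathbb R^n_+$, consider
$$(P)\qquad\min\ A[x]+\sum_{i=1}^n\beta_i\|x_i\|^4\quad\text{s.t.}\quad x\in H^n,\ \|x\|^2=1 .$$
For $N=1$ and a finite difference matrix $A$, this is the BEC problem of [22], up to scaling. Its relaxation is the convex quadratic semidefinite program
$$(RP)\qquad\min\ \langle A,X\rangle+\sum_{i=1}^n\beta_i(\operatorname{tr}X_{ii})^2\quad\text{s.t.}\quad\operatorname{tr}X=1,\ X\succeq0 .$$
We write $v(\cdot)$ for optimal values. Clearly $v(RP)\le v(P)$.

**Theorem 4.1** (Dichotomy). *Let $\mathcal C$ be any class.*

*(i) If $\mathcal C$ is conic, then $v(P)=v(RP)$ for all $n$, $A\in\mathcal C_n$ and $\beta\ge0$.*

*(ii) Otherwise $v(P)>v(RP)$ for some such instance, and deciding whether $v(P)$ is at most a given integer is NP-hard. The hardness holds already for integer $\beta$ and for $A$ of the form described in Lemma 3.7(a).*

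*Proof.* (i) Apply Theorem 3.2(ii) to an optimal $X$. The resulting $x$ satisfies $\|x_i\|^2=\operatorname{tr}X_{ii}$ and $A[x]\le\langle A,X\rangle$.

(ii) Take $A$ and $k$ from Lemma 3.7, insert one more site with zero blocks, and put $\rho=Ck^2$. On the sphere $\|x\|^2=\rho$, minimize
$$A[x]-2\sum_{i\le k}\|x_i\|^2+\sum_{i\le k}\|x_i\|^4=A[x]+\sum_{i\le k}(\|x_i\|^2-1)^2-k.$$
The substitution $x=\sqrt\rho\,x'$ makes this an instance of $(P)$ of the stated form. Its value is at least $-k$. The new site can absorb unused mass at no cost. So, by Lemma 3.7(b), the value equals $-k$ exactly when the partition instance is solvable. For the instance $(1,1,1)$, Lemma 3.7(c) gives $v(RP)\le-k<v(P)$. □

We now turn to condensates of spin $f\in\{\frac12,1,\frac32,\dots\}$, for which $H=\mathbb C^{2f+1}$. Identify $\zeta\in H$ with the binary form
$$\sum_{m=-f}^{f}\binom{2f}{f+m}^{1/2}\zeta_m\,s^{f+m}t^{f-m}.$$
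The standard spin matrices then become
$$F_x=\tfrac12(s\partial_t+t\partial_s),\qquad F_y=\tfrac1{2\mathrm i}(s\partial_t-t\partial_s),\qquad F_z=\tfrac12(s\partial_s-t\partial_t).$$
The matrices $F_x$ and $F_z$ are real and together act irreducibly, while $F_y$ is purely imaginary. For $b\in\mathbb R^3$ we write $b\cdot F=b_xF_x+b_yF_y+b_zF_z$.

**Proposition 4.1.** *The class $\mathcal C(\operatorname{span}\{F_x,F_z\})$ of coplanar magnetic fields is conic if and only if $f$ is an integer. The class $\mathcal C(\operatorname{span}\{F_x,F_y,F_z\})$ of arbitrary fields is never conic.*

*Proof.* In the first case $\mathfrak k=\mathbb R\,\mathrm iF_y$, and $F_y$ has eigenvalues $-f,-f+1,\dots,f$. In the second case $\mathfrak k$ contains all three matrices $\mathrm iF_a$, and $\sum_aF_a^2=f(f+1)I$. Now apply Theorem 3.3. □

For integer spin we can include the spin–spin interaction and prove uniqueness. Let $B\in S^n$ be a Z-matrix, such as the finite difference matrix of $-\triangle$ plus a trapping potential. Let $b_i$ be the magnetic field at site $i$. Put
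$$g(X)=\langle B\otimes I,X\rangle+\sum_i\Big(\langle b_i\cdot F,X_{ii}\rangle+c_0(\operatorname{tr}X_{ii})^2+c_1\!\!\sum_{a\in\{x,y,z\}}\!\!\langle F_a,X_{ii}\rangle^2\Big),$$
and consider
$$(P_f)\quad\min\{g(\psi\psi^*):\|\psi\|=1\},\qquad\quad (RP_f)\quad\min\{g(X):\operatorname{tr}X=1,\ X\succeq0\}.$$

**Theorem 4.2.** *Let $f\ge1$ be an integer, let all $b_i$ lie in the $xz$-plane, and let $c_0,c_1\ge0$.*

*(i) $v(P_f)=v(RP_f)$, and $(P_f)$ has a real minimizer whose binary form is nonnegative at every site.*

*(ii) If the graph of $B$ is connected and the $b_i$ span the $xz$-plane, then $(RP_f)$ has a unique solution, which has rank one. Hence the minimizer of $(P_f)$ is unique up to a constant phase.*

*Proof.* (i) Let $K\subset\mathbb R^{2f+1}$ be the cone of nonnegative binary forms. It is proper because $2f$ is even. For $b$ in the $xz$-plane, $e^{b\cdot F}$ acts by a real linear substitution in $(s,t)$, so it preserves $K$. Thus $\pm I$, $\pm F_x$ and $\pm F_z$ at any one site are Z-transformations on $K^n$, and so is $B\otimes I$.

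Let $X$ solve $(RP_f)$, and apply Theorem 3.1 to $\operatorname{Re}X$. We obtain $\psi\in K^n$ with $(B\otimes I)[\psi]\le\langle B\otimes I,X\rangle$ and
$$V[\psi_i]=\langle V,X_{ii}\rangle\qquad\text{for }V=I,F_x,F_z\text{ and all }i.$$
Also $F_y[\psi_i]=0$, since $\psi$ is real. Hence $\|\psi\|=1$ and $g(\psi\psi^*)\le g(X)$.

(ii) Put $\sigma_i=(F_x[\psi_i],0,F_z[\psi_i])$ and $h_i=b_i+2c_1\sigma_i$. The gradient of $g$ at $\psi\psi^*$ is
$$M=B'\otimes I+\operatorname{diag}(h_i\cdot F),\qquad B'=B+2c_0\operatorname{diag}(\|\psi_i\|^2).$$
By optimality, $\psi$ lies in the ground space of $M$. By convexity of $g$, every solution $X$ of $(RP_f)$ satisfies $\langle M,X\rangle\le M[\psi]$, so its range lies in that ground space too. It suffices to show that the ground space is one-dimensional.

We first show that the $h_i$ span the plane. Suppose instead that $h_i=\eta_ie$ for a unit vector $e$ in the plane. In an eigenbasis of $e\cdot F$, the matrix $M$ is the direct sum of the matrices $B'+m\operatorname{diag}(\eta)$ for $m=-f,\dots,f$. For every real $m$, the least eigenvalue $\mu(m)$ of this matrix is simple by the Perron–Frobenius theorem. So $\mu$ is analytic, and it is concave. There are two cases.

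- If $\eta=0$, then $\psi_i=\phi_i\zeta$ for scalars $\phi_i$ and one vector $\zeta$. So the $\sigma_i$ are collinear, and so are the $b_i=-2c_1\sigma_i$.
- If $\eta\ne0$, then $\mu$ is unbounded below, so it is not constant on any interval. By concavity, its minimum over $\{-f,\dots,f\}$ is attained only at endpoints. Thus each $\psi_i$ has only the components $m=\pm f$. Spin operators perpendicular to $e$ change $m$ by one, and $2f\ge2$. Hence every $\sigma_i$ is parallel to $e$, and so is every $b_i$.

Both cases contradict the hypothesis. So the matrices $V_i=h_i\cdot F$ span $\operatorname{span}\{F_x,F_z\}$.

The matrix $M$ is real and is a Z-transformation on $K^n$. By Lemma 3.3, it remains to show that every nonzero ground vector $u\in K^n$ is an interior point of $K^n$. Let
$$\Phi_i=\{z\in K:\ u_i-\epsilon z\in K\text{ for some }\epsilon>0\}$$
be the smallest face of $K$ containing $u_i$. For large $c$, the eigenvalue equation can be written as
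$$(cI+V_i)u_i=\alpha_iu_i+\sum_{j\ne i}|B_{ij}|u_j,\qquad\alpha_i>0.\tag{4.1}$$
The matrix $R_i=(cI+V_i)^{-1}=\int_0^\infty e^{-\tau(cI+V_i)}d\tau$ preserves $K$. Applying it to (4.1) gives $R_iu_i\in\Phi_i$, and hence $R_i\Phi_i\subseteq\Phi_i$. So $\operatorname{span}\Phi_i$ is invariant under $R_i$, and therefore under $V_i$.

The right side of (4.1) then lies in $K\cap\operatorname{span}\Phi_i=\Phi_i$. This implies $u_j\in\Phi_i$ whenever $B_{ij}\ne0$. Since the graph is connected, all the faces $\Phi_i$ coincide. Their span is nonzero and invariant under $F_x$ and $F_z$, so it is all of $\mathbb R^{2f+1}$. Hence $\Phi_i=K$ for all $i$, and $u$ is an interior point. □

## 5 Examples

**Example 1** (One component). Let $N=1$. The only possible cone is a ray, so a class is conic exactly when all its off-diagonal entries are real and nonpositive. Thus, among the classes of Definition 2.2, the sign hypothesis on the matrix in the BEC problem of [22] cannot be weakened at all.

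**Example 2** (Tensor-valued unknowns). Let $H$ be the space of real symmetric tensors of order $m$ and dimension $\nu\ge2$, identified with forms $\varphi(y)$ of degree $m$. Let $\mathcal V$ consist of the operators
$$\varphi\mapsto(Sy)\cdot\nabla\varphi,\qquad S\in S^\nu.$$
They are self-adjoint for the tensor inner product and act irreducibly. Here $\mathfrak k$ consists of the infinitesimal rotations, and a nonzero rotation-invariant form of degree $m$ exists exactly when $m$ is even.

So for even $m$, Yuan's lemma holds throughout $\mathcal C(\mathcal V)$, and one may take for $K$ the cone of positive semidefinite tensors. For odd $m$ the lemma fails and $(P)$ is NP-hard.

The even case $m\ge2$ is not a sign condition in other coordinates. If a congruence turned $\pm I$ and all of $\mathcal V$ into Z-matrices, it would diagonalize them, and the members of $\mathcal V$ would commute.

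**Example 3** (The role of parity). For spin $f$, let $\Pi_\theta$ be the projector onto the unit vector $(s\cos\theta+t\sin\theta)^{2f}$. It is the ground projector of $-\cos2\theta\,F_z-\sin2\theta\,F_x$, so it lies in $\mathcal T$ for the class of coplanar fields. Two such vectors have inner product $\cos^{2f}(\theta-\theta')$. Therefore
$$\Pi_0\,\Pi_{\pi/3}\,\Pi_{2\pi/3}\,\Pi_0=(-1/8)^{2f}\,\Pi_0 .$$
For half-integer $f$, a chain of sites along which the field turns once thus reverses the sign of a coupling. For integer $f$, the invariant cone rules out such a reversal for every chain.

**Example 4** (A reducible class). Let $H=\mathbb C^2$. Consider the forms $B[x']+M[x'']$, where $x',x''\in\mathbb C^n$ are the two components, $B$ is a Z-matrix, and $M$ is Hermitian with $M_{ii}=B_{ii}$ and $|M_{ij}|\le-B_{ij}$ for $i\ne j$. These forms make up a class.

The second component admits no invariant cone. However, $M[x'']\ge B[\,|x''|\,]$ with the modulus taken entrywise, so $\lambda_{\min}(M)\ge\lambda_{\min}(B)$. The class is therefore conic with $E=\mathbb R\oplus0$. This is why Definition 2.3 allows a proper subspace and includes (K2).

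## 6 Concluding Remarks

For classes of block quadratic forms as in Definition 2.2, Yuan's lemma for all finite families, tightness of all the BEC relaxations, and the cone condition of Definition 2.3 are equivalent. When they fail, the BEC problem is NP-hard. In this setting, essential nonpositivity with respect to a suitable cone is the only mechanism behind the lemma.

The results have three limitations. First, the classification concerns quadratic forms, including 4th-order tensors acting on matrix variables. It does not cover the higher-degree systems of [7, 9]. Second, the negative results let the Z-matrix $B$ and the weights $\beta\ge0$ vary freely, so they do not exclude tightness on a particular grid. Third, Theorem 4.2 concerns the discrete problem with the density and spin–spin interactions only. These are all the contact interactions for spin one, but higher spins have further terms, whose effect we leave open.

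## Reference

[1] R. Altmann, M. Hermann, D. Peterseim and T. Stykel. Riemannian optimisation methods for ground states of multicomponent Bose–Einstein condensates. arXiv:2411.09617.

[2] W. Bao and Y. Cai. Mathematical models and numerical methods for spinor Bose–Einstein condensates. arXiv:1709.03840.

[3] X. Chen and Y. Yuan. A note on quadratic forms. *Math. Program.*, 86:187–197, 1999.

[4] T. Cubitt and A. Montanaro. Complexity classification of local Hamiltonian problems. *SIAM J. Comput.*, 45:268–316, 2016.

[5] W. G. Faris. Invariant cones and uniqueness of the ground state for fermion systems. *J. Math. Phys.*, 13:1285–1290, 1972.

[6] M. S. Gowda and J. Tao. Z-transformations on proper and symmetric cones. *Math. Program.*, 117:195–221, 2009.

[7] F. Guo, Y. Guo and G. Li. Theorems of the alternative and nonnegativity certificates for systems of Jensen-type polynomials with universal quantifiers. arXiv:2611.23656.

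[8] J. Hu, B. Jiang, X. Liu and Z. Wen. A note on semidefinite programming relaxations for polynomial optimization over a single sphere. *Sci. China Math.*, 59:1543–1560, 2016.

[9] S. Hu, G. Li and L. Qi. A tensor analogy of Yuan's theorem of the alternative and polynomial optimization with sign structure. *J. Optim. Theory Appl.*, 168:446–474, 2016.

[10] V. Jeyakumar, G. M. Lee and G. Li. Alternative theorems for quadratic inequality systems and global quadratic optimization. *SIAM J. Optim.*, 20:983–1001, 2009.

[11] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

[12] S. Kim and M. Kojima. Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. *Comput. Optim. Appl.*, 26:143–154, 2003.

[13] A. W. Knapp. *Lie Groups Beyond an Introduction*, 2nd edition. Birkhäuser, 2002.

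[14] M. Kojima, S. Kim and N. Arima. Local-to-global exactness of SDP relaxations for sparse QCQPs. arXiv:2606.21823.

[15] L. Lin and I-L. Chern. Phase transition between two-component and three-component ground states of spin-1 Bose–Einstein condensates. arXiv:1302.0279.

[16] J. E. Martínez-Legaz and A. Seeger. Yuan's alternative theorem and the maximization of the minimum eigenvalue function. *J. Optim. Theory Appl.*, 82:159–167, 1994.

[17] B. Ricceri. On a minimax theorem: an improvement, a new proof and an overview of its applications. *Minimax Theory Appl.*, 2:99–152, 2017.

[18] T. J. Schaefer. The complexity of satisfiability problems. In *Proc. 10th ACM Symposium on Theory of Computing*, pages 216–226, 1978.

[19] H. Schneider and M. Vidyasagar. Cross-positive matrices. *SIAM J. Numer. Anal.*, 7:508–519, 1970.

[20] S. Sojoudi and J. Lavaei. Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure. *SIAM J. Optim.*, 24:1746–1778, 2014.

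[21] È. B. Vinberg. Invariant convex cones and orderings in Lie groups. *Funct. Anal. Appl.*, 14:1–10, 1980.

[22] Q. Yang, Y. Zhou and Y. Yang. Extensions of Yuan's Lemma to fourth-order tensor system with applications. Preprint, February 2018.

[23] Y. Yuan. On a subproblem of trust region algorithms for constrained optimization. *Math. Program.*, 47:53–63, 1990.
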